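# On the Exact Order of the Gumbel-Sinkhorn-TopK Gap: Matching Bounds for Every Score Vector, Noise Level and Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel-Sinkhorn-TopK (GS-TopK) relaxes the selection of $k$ out of $m$ items by adding Gumbel noise of scale $\sigma$ to the scores and solving an entropic transport problem at temperature $\tau$. Its original analysis gives an upper bound on the expected distance to the Maximum-A-Posteriori (MAP) selection. We determine this distance up to universal constant factors, for all scores and all $m,k,\sigma,\tau$. We also show that the expected distance to the sampled discrete solution is at most $3k\tau/\sigma$, whereas the original bound grows like $m^3$ at tied scores. As $\tau/\sigma\to0$, the constant improves to $2\log2$, which is optimal. A bound independent of $m$ holds for every family of sets of size at most $k$. Finally, we show that the original theorem omits a necessary logarithmic factor, and we repair it.

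## 1 Introduction

A cardinality constrained problem asks for the best subset of at most $k$ items:

$$\min_{\mathbf v\in\{0,1\}^m} f(\mathbf v)\qquad s.t.\quad \|\mathbf v\|_0\le k. \tag{1}$$

One-shot neural solvers predict scores $x_1\ge\dots\ge x_m$ and train through a differentiable substitute for TopK selection. They evaluate $f$ at a fractional point, so the distance from that point to a discrete selection matters.

The paper introducing GS-TopK, cited here as [GS], studies this distance. Let $\mathbf T^*$ be the MAP selection, $\widetilde{\mathbf T}^*$ the GS-TopK output, and $\Delta=x_k-x_{k+1}$. Theorem 1 of [GS] states that, with probability $1-\epsilon$,

$$\mathbb E\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F\le\sqrt{\frac{4m}{1+e^{\Delta/\sigma}}}+(\log2)\,m\tau\sum_{i\ne j}\Omega(x_i,x_j,\sigma,\epsilon) \tag{2}$$

for an explicit function $\Omega$. At tied scores the second term grows like $m^3$, although the left side never exceeds $2\sqrt k$. No lower bound accompanies (2). We contribute the following.

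**1)** We give a deterministic expression that matches the left side of (2) up to universal constants on every input (Theorem 1). No valid bound can improve on it by more than a constant factor.

**2)** We replace the second term of (2) by $\min\{3k\tau/\sigma,\sqrt{3k\tau/\sigma}\}$, with no exceptional event. For $k\le m/2$ and $\tau\le\sigma$, this is the worst-case order of the gap to a discrete solution. We also find the optimal low-temperature constant (Theorem 2) and treat general constraints (Theorem 3).

**3)** We give a counterexample to (2) and a corrected bound with explicit constants (Corollary 1).

## 2 Related Work

### 2.1 Differentiable Selection

**Entropic relaxations.** Xie et al. (2020) bound the gap of the noiseless SOFT-TopK operator by $O(m\tau/\Delta)$. The sigmoid form of the operator appears in Amos et al. (2019). Weed (2018) proves exponential convergence for entropic linear programs in terms of the smallest optimality gap. These gap-based bounds degenerate near ties.

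**Gumbel relaxations.** Mena et al. (2018) and Paulus et al. (2020) prove convergence to discrete samples as the temperature vanishes. Wang et al. (2023) develop the approach of [GS] into an upper bound on constraint violation. For top-1 routing, Rastegar (2026) derives an $O(\tau)$ error from a linear margin-tail condition.

### 2.2 Random Thresholds and Isolation

**Order sampling.** Replacing a random selection threshold by the root of a mean equation goes back to Rosén's (1972) asymptotic theory of successive sampling. Splitting a heavy-tailed sum into a truncated part and its largest term is also classical (Hoffmann-Jørgensen, 1974). Theorem 1 uses both ideas.

**Isolation.** The argument of conditioning on all weights but one comes from Mulmuley et al. (1987) and Beier & Vöcking (2006). Abernethy et al. (2015) use hazard rates to compare the density at a threshold with a selection probability. Friedlander (2026) bounds stability radii over 0/1 polytopes under Gaussian noise, using the same edge decomposition and edge-length parameter as our Theorem 3. We combine these tools with inequalities that charge the entropic error to each item's own margin.

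## 3 Sharp Bounds for Gumbel-Sinkhorn-TopK

### 3.1 Preliminary: The GS-TopK Operator

Fix $1\le k<m$ and $\sigma,\tau>0$. Put $I=\{1,\dots,k\}$, $J=\{k+1,\dots,m\}$, and

$$t=\tau/2,\qquad \rho=\tau/\sigma,\qquad \varphi(u)=\frac1{1+e^{-u}},\qquad \omega(u)=\min\{u,\sqrt u\}.$$

The function $\omega$ is increasing and concave on $[0,\infty)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only positive universal constants.

The perturbed scores are $y_l=x_l+\sigma G_l$, where the $G_l$ are independent and $P(G_l\le u)=\exp(-e^{-u})$. A transport plan has rows $\mathbf 1-\mathbf p$ and $\mathbf p$, with $\mathbf p\in[0,1]^m$ and $\sum_lp_l=k$. The cost rows are $(y_l-x_m)_l$ and $(x_1-y_l)_l$. Up to an additive constant, the entropic objective is

$$-2\langle\mathbf y,\mathbf p\rangle+\tau\sum_l\big[p_l\log p_l+(1-p_l)\log(1-p_l)\big].$$

By its first-order conditions, the converged Sinkhorn output $\widetilde{\mathbf T}^*$ has second row

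$$p_l=\varphi\Big(\frac{y_l-\mu}{t}\Big),\qquad\text{where }\mu\text{ is determined by }\sum_lp_l=k. \tag{3}$$

The second row of $\mathbf T^*$ is the indicator of $I$. The sampled discrete plan $\mathbf T^{\sigma*}$ has second row $\mathbf z$, the indicator of the $k$ largest $y_l$.

### 3.2 The Gap to the MAP Solution

The gap has two regimes. In each, a strictly monotone scalar equation defines a unique deterministic threshold $\theta$.

**Lemma 1 (Gap at Low Temperature).** *Let $\tau\le2\sigma/3$. Define $\theta$ and $b$ by*

$$\sum_{l=1}^m\mathbb E\,\varphi\Big(\frac{y_l-\theta}t\Big)=k-\frac12,\qquad b=\sum_{j\in J}\mathbb E\,\varphi\Big(\frac{y_j-\theta}t\Big). \tag{4}$$

*Then $\mathbb E\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F\asymp\omega(b)$.*

*Proof sketch:* The half-unit in (4) makes $I$ release mass at $\theta$ with constant probability, even when errors are rare. This gives the lower bound. For the upper bound, log-concavity shows that an item far below $\theta$ takes little mass. See Appendix A.1. $\square$

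For the other regime, cap the perturbed scores in $J$ at the log-sum-exp of their unperturbed values:

$$M=\sigma\log\sum_{j\in J}e^{x_j/\sigma},\qquad d_i^\circ=\varphi\Big(\frac{\theta-y_i}t\Big)\ \ (i\in I),\qquad d_j^\circ=\varphi\Big(\frac{\min\{y_j,M\}-\theta}t\Big)\ \ (j\in J).$$

**Lemma 2 (Gap at High Temperature).** *Let $\tau>2\sigma/3$. Define $\theta$ by $\sum_{i\in I}\mathbb Ed_i^\circ=\sum_{j\in J}\mathbb Ed_j^\circ$, and set*

$$R=\Big(\sum_{l=1}^m\mathbb E(d_l^\circ)^2\Big)^{1/2},\qquad S=\int_0^\infty e^{-u}\,\psi(M+\sigma u)\,du, \tag{5}$$

$$\psi(y)=\min\Big\{1,\ e^{(y-\theta)/t},\ \Big(\sum_{i\in I}e^{(y-x_i)/t}\Big)^{1/2}\Big\}.$$

*Then $\mathbb E\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F\asymp R+S$.*

*Proof sketch:* Moving the threshold changes all coordinates in one direction. Replacing $\mu$ by $\theta$ therefore costs only the fluctuation of one independent sum, which gives $R$. The term $S$ accounts for an item of $J$ jumping above $M$. A monotonicity property of the ratio of $\ell_2$ to $\ell_1$ norms shows that both terms are necessary. See Appendix A.2. $\square$

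**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $1\le k<m$, all scores (ties included) and all $\sigma,\tau>0$,*

$$c\,\Gamma\le\mathbb E\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F\le C\,\Gamma,\qquad \Gamma=\begin{cases}\min\{b,\sqrt b\},&\tau\le2\sigma/3,\\ R+S,&\tau>2\sigma/3,\end{cases}$$

*where $b$ is defined in (4) and $R,S$ in (5).*

*Proof:* Combine Lemmas 1 and 2. $\square$

**Remarks.** Evaluating $\Gamma$ requires one scalar root and one-dimensional integrals. The proof analyzes noise and temperature jointly. Section 4 shows why: the gap can exceed the sum of the noise-only and temperature-only gaps by a polynomial factor in $k$.

### 3.3 The Gap to a Discrete Solution

We next turn to explicit constants. Let $\mathcal V\subset\{0,1\}^m$ be a family on which no coordinate is constant, and let $\mathbf z$ maximize $\langle\mathbf y,\cdot\rangle$ over $\mathcal V$. The *margin* of item $l$ is

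$$\gamma_l=\min\{\langle\mathbf y,\mathbf z-\mathbf v\rangle:\mathbf v\in\mathcal V,\ v_l\ne z_l\}.$$

For TopK, $\mathcal V$ consists of all vectors with $k$ ones.

**Lemma 3 (Error by Margins).** *For TopK and every $\mathbf y$,*

$$\|\mathbf p-\mathbf z\|_1\le\sum_l\varphi(-\gamma_l/\tau),\qquad \|\mathbf T^{\sigma*}-\widetilde{\mathbf T}^*\|_F\le\omega(\|\mathbf p-\mathbf z\|_1).$$

**Lemma 4 (Isolation by Gumbel Noise).** *For every such family $\mathcal V$, item $l$ and $u\ge0$,*

$$P(\gamma_l\le\sigma u)\le2\sinh(u)\,P(z_l=1).$$

Both lemmas are proved in Appendix A.3.

**Theorem 2.** *Let $\kappa=k\min\{\rho,1\}$ and $\mathcal D=\mathbb E\|\mathbf T^{\sigma*}-\widetilde{\mathbf T}^*\|_F$.*

*(a) For all scores, $\mathcal D\le\omega(3\kappa)$. If $\rho<1$, then also*

$$\mathcal D\le\mathbb E\|\mathbf p-\mathbf z\|_1\le2k\rho\Big(\log2+\frac{\rho^2}{1-\rho^2}\Big). \tag{6}$$

*(b) If all scores are equal and $k\le m/2$, then $\mathcal D\gtrsim\omega(\kappa)$.*

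*(c) If all scores are equal, then $\liminf_{\rho\to0}\mathcal D/(k\rho)\ge2\log2\,(1-k/m)$. Hence, for each $k$, the leading constant in (6) is the best one valid for all $m$.*

*Proof:* We have $\varphi(-a)=\int_a^\infty\varphi'(u)\,du$, $\int_0^\infty u\varphi'(u)\,du=\log2$ and $\varphi'(u)\le e^{-u}$. Since $\sum_lP(z_l=1)=k$, Lemmas 3 and 4 give

$$\mathbb E\|\mathbf p-\mathbf z\|_1\le2k\int_0^\infty\sinh(\rho u)\varphi'(u)\,du\le2k\Big(\rho\log2+\int_0^\infty(\sinh\rho u-\rho u)e^{-u}du\Big).$$

The last integral equals $\rho^3/(1-\rho^2)$, which proves (6). For $\rho\le2/3$, the bound (6) is at most $3\kappa$. For $\rho>2/3$, we have $\|\mathbf p-\mathbf z\|_1\le2k\le3\kappa$. Lemma 3 and Jensen's inequality finish (a). Parts (b) and (c) are proved in Appendix A.4. $\square$

**Corollary 1.** *With $W=(m-k)e^{-\Delta/\sigma}$,*

$$\mathbb E\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F\le2\,\omega\big(W+W\log(1+k/W)\big)+\omega(3\kappa).$$

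*Proof:* Let $N$ count the items of $J$ selected by $\mathbf z$. Then $\|\mathbf T^*-\mathbf T^{\sigma*}\|_F=2\sqrt N=2\omega(N)$. Pair these items with the dropped items of $I$. Each pair has $y_i\le y_j$, so for any $u$,

$$N\le\#\{i\in I:y_i\le u\}+\#\{j\in J:y_j>u\}.$$

Take $\lambda=\log(1+k/W)$ and $u=x_k-\sigma\log\lambda$. Then $\mathbb EN\le ke^{-\lambda}+W\lambda\le W+W\lambda$. Apply Jensen's inequality, the triangle inequality and Theorem 2. $\square$

### 3.4 Application to Other Combinatorial Constraints

Suppose that each vector in $\mathcal V$ has at most $k$ ones, and that adjacent vertices of $\operatorname{conv}\mathcal V$ differ in at most $L$ coordinates. Let $h(a)$ be either $a\log a+(1-a)\log(1-a)$ or $a\log a-a$.

**Theorem 3.** *If $\mathbf p$ maximizes $\langle\mathbf y,\mathbf p\rangle-t\sum_lh(p_l)$ over $\operatorname{conv}\mathcal V$, then for all scores,*

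$$\mathbb E\|\mathbf p-\mathbf z\|_1\le4kLt/\sigma.$$

The proof is in Appendix A.5. For bases of a rank-$k$ matroid, such as spanning trees, $L=2$ and the bound is $8kt/\sigma$. For Gumbel-Sinkhorn on $n\times n$ permutation matrices at temperature $t$, it gives $8n^2t/\sigma$.

## 4 Examples and Discussion

**A counterexample to (2).** Take $m=2k$, with score $\Delta=\sigma\log99$ on $I$ and score $0$ on $J$. Choose $u$ with $P(y_j>u)=0.03$ for $j\in J$. Then $P(y_i\le u)=0.97^{99}>0.04$ for $i\in I$.

Either every item of $J$ above $u$ is selected, or every item of $I$ at or below $u$ is dropped. By the law of large numbers, $N\ge0.025k$ with probability tending to one as $m\to\infty$. On that event $\|\mathbf T^*-\mathbf T^{\sigma*}\|_F\ge\sqrt{0.05m}$.

Now fix a large $m$ and let $\tau\to0$. Then $\widetilde{\mathbf T}^*\to\mathbf T^{\sigma*}$, while the right side of (2) tends to $\sqrt{0.04m}$. So (2) fails, even after an event of probability $\epsilon$ is discarded.

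For large $w=e^{\Delta/\sigma}$, repeat the argument with $P(y_i\le u)=w^{-1/2}$. Then $P(y_j>u)\asymp(\log w)/w$, so $N\gtrsim m(\log w)/w$ with probability tending to one. The logarithm in Corollary 1 is therefore necessary.

**Noise and temperature interact.** Take $m=k+1$, $\sigma=1$ and $\tau=1/2$, with score $\Delta=\frac12\log k$ on $I$ and $x_m=0$. Noise alone gives a gap of $O(k^{-1/2}\log k)$, by the proof of Corollary 1. Temperature alone gives $O(k^{-1/2})$, by Lemma 5(c) below with $\mathbf y=\mathbf x$.

With both present, (4) gives $k\,\mathbb E\varphi(4(\theta-y_1))=b+\frac12\le\frac32$. Since $P(y_1\le\Delta)=1/e$, it follows that $\theta\le\frac14\log k+O(1)$ for large $k$. Thus $b\gtrsim k^{-1/4}$, and by Theorem 1 the gap is $\gtrsim k^{-1/4}$.

**Further Discussions.** All results concern the converged Sinkhorn output. The constants in Theorem 1 are not optimized, and we do not claim that the dependence on $L$ in Theorem 3 is optimal.

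## A Proof of Theorems

We write $\|\cdot\|$ for the Euclidean norm and use the following notation.

- For a threshold $u$, let $d_i(u)=\varphi((u-y_i)/t)$ for $i\in I$ and $d_j(u)=\varphi((y_j-u)/t)$ for $j\in J$. The two blocks of $d$ are $d_I$ and $d_J$.
- The sum $A(u)=\sum_{i\in I}d_i(u)$ is increasing, and $B(u)=\sum_{j\in J}d_j(u)$ is decreasing.
- By (3), $Q:=A(\mu)=B(\mu)$ and $\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F=\sqrt2\,\|d(\mu)\|$. The entries of $d(\mu)$ lie in $[0,1]$, so $\|d(\mu)\|\le\omega(2Q)$.
- We put $V=\sum_{i\in I}e^{-y_i/t}$ and $U=\sum_{i\in I}e^{-x_i/t}$.

We use the Paley–Zygmund inequality in the form $P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

**Lemma 5.** *The following hold for every $\mathbf y$ and $u$.*

*(a) The numbers $p_l-\varphi((y_l-u)/t)$ share a sign and sum to $A(u)-B(u)$. Also, $Q$ lies between $A(u)$ and $B(u)$.*

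*(b) We have*

$$\|d_I(\mu)\|\ge\|d_I(u)\|\min\Big\{1,\frac Q{A(u)}\Big\}\ge\|d_I(u)\|\min\Big\{1,\frac{B(u)}{A(u)}\Big\},$$

*and likewise with $(I,A,B)$ replaced by $(J,B,A)$.*

*(c) For $j\in J$, we have $p_j\le(Ve^{y_j/t})^{1/2}$ and $Q\ge\frac12\min\{1,(Ve^{y_j/t})^{1/2}\}$.*

*Proof.* Part (a) follows from monotonicity and the identity $\sum_l\varphi((y_l-u)/t)=k-A(u)+B(u)$.

For (b), the first inequality is immediate if $\mu\ge u$. Since $d_i'=d_i(1-d_i)/t$, Cauchy–Schwarz gives

$$t\,\frac{d}{du}\log\frac{\|d_I(u)\|}{A(u)}=\frac{\sum_Id_i^2}{\sum_Id_i}-\frac{\sum_Id_i^3}{\sum_Id_i^2}\le0.$$

So for $\mu<u$ we have $\|d_I(\mu)\|/Q\ge\|d_I(u)\|/A(u)$. The second inequality follows from (a). Reversing signs gives the statement for $J$.

For (c), multiply $p_j\le e^{(y_j-\mu)/t}$ by $p_j\le Q\le Ve^{\mu/t}$. Conversely, $\varphi(a)\ge\frac12\min\{1,e^a\}$ gives both $Q\ge\frac12\min\{1,e^{(y_j-\mu)/t}\}$ and $Q\ge\frac12\min\{1,Ve^{\mu/t}\}$. The larger of $e^{(y_j-\mu)/t}$ and $Ve^{\mu/t}$ is at least their geometric mean. $\square$

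### A.1 Proof of Lemma 1

Rescale so that $\sigma=1$ and $t\le1/3$. Let $F$ be the distribution function of $G+t\xi$, where $G$ is standard Gumbel and $\xi$ is an independent standard logistic variable. Then

$$\mathbb Ed_i(u)=F(u-x_i)\quad(i\in I),\qquad \mathbb Ed_j(u)=1-F(u-x_j)\quad(j\in J).$$

By (4), $\mathbb EB(\theta)=b$ and $a:=\mathbb EA(\theta)=b+\frac12$.

The moments $\mathbb Ee^{s\xi}$ are uniformly bounded for $|s|\le5/6$. We have $\frac12P(G\ge v)\le1-F(v)\le e^{-v}\mathbb Ee^{t\xi}$. Together with Markov's inequality for $e^{-5(G+t\xi)/2}$, this gives

$$1-F(v)\asymp P(G\ge v)\asymp\min\{1,e^{-v}\},\qquad F(v)\lesssim e^{5v/2}. \tag{7}$$

**Upper bound.** By Jensen's inequality it suffices to prove $\mathbb EQ\lesssim b$. If $b>1/4$, Lemma 5(a) gives $\mathbb EQ\le a+b\le4b$.

Suppose $b\le1/4$, and define $v_0$ by $F(v_0)=3/4$. By (7), $v_0$ is bounded above by a universal constant. Since $a\le3/4$, every $i\in I$ has $\theta-x_i\le v_0$.

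Convolutions of log-concave densities are log-concave, as are their distribution functions (Prékopa, 1973). So $F$ is log-concave, and for $v\le v_0$ and $s\ge0$,

$$\frac{F(v-s)}{F(v)}\le\frac{F(v_0-s)}{F(v_0)}\lesssim e^{-5s/2}.$$

Summing over $I$ gives $\mathbb EA(\theta-s)\lesssim e^{-5s/2}$.

For $j\in J$ and any $u$, we have $p_j\le A(u)+d_j(u)$. Indeed, $p_j\le Q\le A(u)$ if $\mu\le u$, and $p_j\le d_j(u)$ otherwise. Condition on $y_j=\theta-2s$ with $s\ge0$, and take $u=\theta-s$. As $A$ is independent of $y_j$,

$$\mathbb E[p_j\mid y_j]\lesssim e^{-5s/2}+e^{-s/t}\lesssim e^{5(y_j-\theta)/4}.$$

Let $E$ be an independent standard exponential variable. Using also $p_j\le1$, we get

$$\mathbb Ep_j\lesssim\mathbb E\min\{1,e^{5(y_j-\theta)/4}\}=P\big(y_j+\tfrac45E\ge\theta\big)\le\min\{1,5e^{x_j-\theta}\}\lesssim\mathbb Ed_j(\theta),$$

where the last step is (7). Summing over $J$ proves $\mathbb EQ\lesssim b$.

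**Lower bound.** Write $A=A(\theta)$, $B=B(\theta)$ and $N_\theta=\#\{j\in J:y_j\ge\theta\}$. By (7), $\mathbb EN_\theta\asymp b$. Since $\mathbb EA^2\le a^2+a\le3a^2$, the event $\{A\ge a/2\}$ has probability at least $1/12$. It is independent of the scores in $J$.

We have $\|d_J(\theta)\|\ge\sqrt{N_\theta}/2$ and $N_\theta\le2B$. On that event, Lemma 5(b) therefore gives

$$\|d(\mu)\|\ge\frac{\sqrt{N_\theta}}2\cdot\frac a{a+2B}\ge\frac{aN_\theta}{2(a+2B)^{3/2}}.$$

By independence, $\mathbb E[B\mid y_j\ge\theta]\le b+1$. Expand $N_\theta$ as a sum of indicators and apply the conditional Jensen inequality to each term:

$$\mathbb E\|d(\mu)\|\ge\frac{a\,\mathbb EN_\theta}{24(a+2b+2)^{3/2}}\asymp\frac b{\sqrt{1+b}}\asymp\omega(b).\qquad\square$$

### A.2 Proof of Lemma 2

Write $A=A(\theta)$, $B=B(\theta)$ and $B^\circ=\sum_Jd_j^\circ\le B$. Put

$$q=\mathbb EA=\mathbb EB^\circ,\qquad H=\{j\in J:y_j>M\},\qquad \zeta=\varphi((M-\theta)/t).$$

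**Two estimates.** The weights $w_j=e^{(x_j-M)/\sigma}$, $j\in J$, sum to one. The density of $(y_j-M)/\sigma$ at $u$ is $w_je^{-u}\exp(-w_je^{-u})$. For $u\ge0$, the sum of these densities lies in $[e^{-1-u},e^{-u}]$. Hence

$$e^{-1}\le\mathbb E|H|\le1,\qquad e^{-1}S\le\mathbb E\sum_{j\in H}\psi(y_j)\le S. \tag{8}$$

We also have $P(\max_Jy_j\le M+\sigma u)=\exp(-e^{-u})$.

Next, there is a universal $\eta>0$ such that

$$P(X\ge\mathbb EX/2)\ge\eta\quad\text{for each }X\in\{A,\ \|d_I^\circ\|^2,\ V,\ B^\circ,\ \|d_J^\circ\|^2\}. \tag{9}$$

To see this, let $E_i=e^{-G_i}$, a standard exponential variable. We have $\sigma/t<3$, and $\log\varphi$ is increasing and 1-Lipschitz. So both $d_i^\circ/\varphi((\theta-x_i)/t)$ and $e^{-y_i/t}/e^{-x_i/t}$ lie between $\min\{1,E_i^3\}$ and $\max\{1,E_i^3\}$. This shows $\mathbb EV\asymp U$. With Minkowski's inequality, it also gives $\mathbb EX^2\lesssim(\mathbb EX)^2$ for the first three variables.

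The last two variables are sums of independent terms bounded by $\zeta$ and $\zeta^2$, respectively. By (8), their means are at least $\zeta/e$ and $\zeta^2/e$. So $\mathbb EX^2\le(1+e)(\mathbb EX)^2$. Paley–Zygmund now proves (9).

**Upper bound.** Let $P_H=\sum_{j\in H}p_j$. Outside $H$ we have $d_l(\theta)=d_l^\circ$. The differences $p_l-\varphi((y_l-\theta)/t)$ for $l\notin H$ share a sign and sum to $A-B^\circ+\zeta|H|-P_H$. Therefore

$$\|d(\mu)\|\le\|d^\circ\|+|A-B^\circ|+\zeta|H|+2P_H.$$

Each of the first three terms has mean at most $R$. For the first, use Jensen's inequality. For the second, $A-B^\circ$ is centered and has variance at most $R^2$. For the third, use $\zeta^2\mathbb E|H|\le R^2$ and $\mathbb E|H|\le1$.

By Lemma 5(a), $\sum_{j\in H}(p_j-d_j(\theta))_+\le(A-B)_+\le|A-B^\circ|$. Combining this with Lemma 5(c),

$$P_H\le|A-B^\circ|+\sum_{j\in H}\min\{d_j(\theta),(Ve^{y_j/t})^{1/2}\}\le|A-B^\circ|+\big(1+\sqrt{V/U}\big)\sum_{j\in H}\psi(y_j).$$

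Since $V$ is independent of the scores in $J$, (8) gives $\mathbb EP_H\lesssim R+S$. Hence $\mathbb E\|d(\mu)\|\lesssim R+S$.

**Lower bound by $R$.** Split $R^2=R_I^2+R_J^2$ according to the two blocks, and let $K=4/\eta$. By (9), Markov's inequality and independence of the blocks, the event

$$\|d_I^\circ\|^2\ge R_I^2/2,\qquad A\le Kq,\qquad B^\circ\ge q/2$$

has probability at least $(\eta-1/K)\eta$. On it, Lemma 5(b) gives $\|d(\mu)\|\gtrsim R_I$.

Similarly, the event

$$\|d_J^\circ\|^2\ge R_J^2/2,\qquad B^\circ\le Kq,\qquad \max_Jy_j\le M+\sigma\log K,\qquad A\ge q/2$$

has probability at least $(\eta-2/K)\eta$. On it, $d_j^\circ\le d_j(\theta)\le K^3d_j^\circ$ for all $j\in J$, so $B\le K^4q$. Lemma 5(b) gives $\|d(\mu)\|\gtrsim R_J$. Thus $\mathbb E\|d(\mu)\|\gtrsim R$.

**Lower bound by $S$.** For $j\in J$, define the disjoint events

$$\mathcal H_j=\Big\{H=\{j\},\ \sum_{l\in J\setminus\{j\}}d_l^\circ\le2eq\Big\}.$$

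Given any value $y_j>M$, the event $\mathcal H_j$ has probability at least $1/e-1/(2e)=1/(2e)$.

Fix scores in $J$ for which $\mathcal H_j$ holds, and put $v=d_j(\theta)$. Then $\|d_J(\theta)\|\ge v\ge\psi(y_j)/2$ and $B\le v+2eq$. There are two cases.

- If $v\le q$, then $B\lesssim q$. With conditional probability at least $\eta$ we have $A\ge q/2$, and then Lemma 5(b) gives $\|d(\mu)\|\gtrsim v$.
- If $v>q$, then $B\lesssim v$, so Lemma 5(b) gives $\|d(\mu)\|\gtrsim\min\{v,Q\}$. With conditional probability at least $\eta$ we have $V\gtrsim U$, and then Lemma 5(c) gives $Q\gtrsim\psi(y_j)$.

In both cases the conditional mean of $\|d(\mu)\|$ is $\gtrsim\psi(y_j)$. Summing over $j$ and using (8) gives $\mathbb E\|d(\mu)\|\gtrsim S$. $\square$

### A.3 Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Put $\delta_l=|p_l-z_l|$ and $D=\sum_l\delta_l$. The selected and unselected items each contribute $D/2$. For $z_i=1$ and $z_j=0$, let $\alpha=(y_i-\mu)/\tau$ and $\beta=(\mu-y_j)/\tau$. Then

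$$\delta_i=\varphi(-2\alpha),\qquad\delta_j=\varphi(-2\beta),\qquad\alpha+\beta=(y_i-y_j)/\tau. \tag{10}$$

Cauchy–Schwarz gives $(1+e^{2\alpha})(1+e^{2\beta})\ge(1+e^{\alpha+\beta})^2$. Exchanging $i$ and $j$ shows that $\gamma_i,\gamma_j\le y_i-y_j$. Hence

$$\delta_i\delta_j\le\varphi(-\alpha-\beta)^2\le\varphi(-\gamma_i/\tau)\,\varphi(-\gamma_j/\tau).$$

Summing over all such pairs and applying AM–GM gives $D^2/4\le\big(\sum_l\varphi(-\gamma_l/\tau)\big)^2/4$.

Since $p_i\ge p_j$, we also have $\delta_i+\delta_j\le1$. Therefore

$$\|\mathbf T^{\sigma*}-\widetilde{\mathbf T}^*\|_F^2=2\|\delta\|^2\le D\Big(\max_{z_i=1}\delta_i+\max_{z_j=0}\delta_j\Big)\le D\min\{1,D\}.\qquad\square$$

*Proof of Lemma 4.* Condition on all scores except $y_l$. There is a finite number $r$ such that, almost surely, $z_l=1$ exactly when $y_l>r$, and $\gamma_l=|y_l-r|$. Put $\lambda=e^{(x_l-r)/\sigma}$ and $s=2\sinh u$. The conditional probabilities are

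$$P(z_l=1)=1-e^{-\lambda},\qquad P(\gamma_l\le\sigma u)=\exp(-\lambda e^{-u})(1-e^{-\lambda s}).$$

If $s\ge1$, concavity gives $1-e^{-\lambda s}\le s(1-e^{-\lambda})$. If $s<1$, then $e^u<2$, so the second probability is at most $s\lambda e^{-\lambda/2}$. This is at most $s(1-e^{-\lambda})$, because $\lambda\le2\sinh(\lambda/2)$. Average over the other scores. $\square$

### A.4 Proof of Theorem 2(b) and (c)

Let $Z_1<\dots<Z_m$ be the ordered values of $e^{-G_l}$, and put $Z_0=0$. By memorylessness, the increments $Z_{l+1}-Z_l$ are independent exponentials of rate $m-l$. Relabel the items by rank. Since the scores are equal, $y_i-y_j=\sigma\log(Z_j/Z_i)$.

**(b)** Let $n=\max\{1,\lfloor\kappa/64\rfloor\}$, $i=k+1-n$ and $j=k+n$. Then $i\ge k/2$ and $j-1\le3m/4$.

If $Z_j\le e^\rho Z_i$, there are $n$ disjoint selected–unselected pairs with score difference at most $\tau$. By (10), each pair contains an error of at least $\varphi(-1)$, so $\|\delta\|\gtrsim\sqrt n$. This happens whenever the two independent events

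$$Z_i\ge\frac k{4m},\qquad Z_j-Z_i\le\frac\kappa{4m}$$

both hold. The first has probability at least $1/8$, since $\mathbb EZ_i\ge k/(2m)$ and $\mathbb EZ_i^2\le2(\mathbb EZ_i)^2$.

The difference $Z_j-Z_i$ is a sum of $2n-1$ exponentials with rates at least $m/4$. If $\kappa<64$, then $n=1$, and the second event has probability at least $1-e^{-\kappa/16}\gtrsim\kappa$. If $\kappa\ge64$, the difference has mean at most $\kappa/(8m)$, so the event has probability at least $1/2$, and $n\asymp\kappa$. In both cases $\mathcal D\gtrsim\omega(\kappa)$.

**(c)** Let $g=y_k-y_{k+1}$. Applying (10) to this pair gives

$$\sqrt2\,\|\delta\|\ge\delta_k+\delta_{k+1}=1-\frac{\sinh(\alpha+\beta)}{\cosh(\alpha+\beta)+\cosh(\alpha-\beta)}\ge2\varphi(-g/\tau).$$

For fixed $u>0$, dominated convergence shows that, as $\rho\to0$,

$$\frac{P(g\le\tau u)}\rho=\frac{1-\mathbb E\exp\big(-(m-k)(e^{\rho u}-1)Z_k\big)}\rho\to u(m-k)\,\mathbb EZ_k\ge uk\Big(1-\frac km\Big).$$

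Apply Fatou's lemma to $\mathcal D/\rho\ge2\int_0^\infty\rho^{-1}P(g\le\tau u)\varphi'(u)\,du$. $\square$

### A.5 Proof of Theorem 3

The barycenter of $\mathcal V$ lies in $(0,1)^m$. Each $h'(p_l)$ is therefore finite, since otherwise a small move toward the barycenter would improve the objective. With $\delta_l=|p_l-z_l|$, first-order optimality gives, for either choice of $h$,

$$\langle\mathbf y,\mathbf z-\mathbf p\rangle\le t\sum_lh'(p_l)(z_l-p_l)\le t\sum_l\delta_l\log(1/\delta_l).$$

A polytope lies in the cone generated by the edges at any of its vertices. So $\mathbf p-\mathbf z=\sum_{\mathbf v}c_{\mathbf v}(\mathbf v-\mathbf z)$, where $c_{\mathbf v}\ge0$ and $\mathbf v$ ranges over the neighbors of $\mathbf z$. For fixed $l$, all differences $v_l-z_l$ share a sign. Hence $\delta_l=\sum_{\mathbf v:v_l\ne z_l}c_{\mathbf v}$.

Each neighbor satisfies $\langle\mathbf y,\mathbf z-\mathbf v\rangle\ge L^{-1}\sum_{l:v_l\ne z_l}\gamma_l$. It follows that

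$$\langle\mathbf y,\mathbf z-\mathbf p\rangle\ge L^{-1}\sum_l\delta_l\gamma_l.$$

Put $a_l=e^{-\gamma_l/(Lt)}$. The two displays give $\sum_l\delta_l\log(\delta_l/a_l)\le0$. Since $\delta\log(\delta/a)\ge\delta-a$, we obtain $\|\mathbf p-\mathbf z\|_1\le\sum_la_l$.

Let $s=Lt/\sigma$. If $s\le1/2$, Lemma 4 gives

$$\mathbb E\sum_la_l\le2k\int_0^\infty\sinh(su)e^{-u}du=\frac{2ks}{1-s^2}\le4ks.$$

If $s>1/2$, then $\|\mathbf p-\mathbf z\|_1\le2k\le4ks$. $\square$
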